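# Toward the Optimal Depth of Learned Operators in Safeguarded Block Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Learnable Bregman Splitting (LBS) lets a network propose all $N$ blocks of the next iterate at once, and then tests the blocks one after another. We ask how deep a learned operator must be for its proposal to pass this test, where depth counts sequential rounds of access to the loss. For an $L$-smooth, possibly nonconvex loss with convex regularizers, penalty parameter $\lambda$ and tolerance $c$, the worst-case answer is
$$\Theta\big(\lambda^2L^2N\,e^{-\pi c/L}\big),$$
up to an additive term $O(\ln\ln\frac1{\lambda L})$. Here the test is relaxed by pooling the errors of all blocks. The lower bound holds for every randomized operator, however it is trained, and a windowed Jacobi iteration attains it. For convex losses, $\pi$ becomes $2\pi$. For nonconvex regularizers, the factor $\lambda^2L^2$ disappears, up to a factor $(c/L)^2$. In particular, approximating one cyclic proximal gradient sweep at a fixed step size takes $\Omega(N)$ parallel rounds.

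## 1 Introduction

We study the block-structured model
$$\min_x\ \Psi(x)=f(x)+\sum_{n=1}^N g_n(x_n),\tag{1}$$
in which the loss $f$ is $L$-smooth (its gradient is $L$-Lipschitz) and the regularizers $g_n$ may be nonsmooth.

Liu et al. [1] proposed LBS for this model. Each iteration applies a trained network followed by a forward-backward step, which proposes new values for all blocks. A loop then visits the blocks in order. It keeps a proposed block if a relative-error test, the Relaxed Optimality Condition (ROC), holds, and otherwise falls back to a model-based step.

The proposal is made in parallel, whereas the test of block $n$ uses a gradient taken after blocks $1,\dots,n$ have moved. The network must therefore anticipate a Gauss–Seidel sweep. The experiments in [1] have one or three blocks, and in the run whose ROC history is reported, almost every proposal is accepted. *How deep must the operator be for acceptance to remain possible as $N$ grows?*

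### 1.1 Related Works

Relative-error tests for proximal steps were developed by Solodov and Svaiter [2] and are central to the convergence framework of [3]. Safeguards such as those in [1, 4] are designed to retain convergence whatever the network proposes. These analyses do not determine what it takes for a proposal to be accepted.

The closest algorithmic work is that of Song et al. [5], who evaluate triangular recursions by Jacobi and hybrid iterations; see [6] for later developments. Their general guarantee is one parallel iteration per state or group of states, and their hard examples concern the Jacobi method itself. Our algorithm belongs to this family. Cheung, Cole and Tao [7] give tight limits on parallelism for one particular method, asynchronous stochastic coordinate descent.

Lower bounds against all parallel algorithms are known for *minimizing* a function [8, 9, 10]. We borrow from them the device of random directions that are revealed one per round, and from [11] the use of dead zones and a soft truncation of queries. Those bounds do not apply to a single sweep, since one parallel proximal gradient step already gives sufficient descent.

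The constant $\pi$ comes from triangular truncation, whose norm on $k\times k$ matrices is $\frac1\pi\ln k+O(1)$, with the Hilbert matrix as an asymptotically extremal example [12]. Sun and Hong [13] used this to analyze cyclic descent on quadratic losses. Our Lemma 1 is a Rademacher–Menshov inequality (see [14]) with the same constant. It is only a tool here, and we prove it in the form we need.

### 1.2 Contributions

- We determine the trade-off between the depth of a learned operator and the tolerance of the safeguard, including the exact constant in the exponent (Theorem 1).
- We construct a distribution of losses on which every accepted proposal must follow a long chain of hidden directions, even if it may concentrate its errors on blocks of its choice. The chain does not increase the smoothness constant at all, which is why the bounds match.
- We find asymptotically the largest penalty parameter that a given depth can support (Corollary 1). We also show that one cyclic sweep is inherently sequential, even on convex problems (Corollary 2).

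## 2 Parallel Proposals for a Sequential Test

We consider one LBS iteration from a point $x$, with the Euclidean Bregman kernel and relaxation parameter $\gamma=1$. The analysis in [1] then requires $c<1/(2\lambda)$. We work in the range
$$2L\le c\le\frac1{2\lambda}.\tag{2}$$

### 2.1 Pooled Optimality Condition

For a proposal $u$, define the hybrid points $u^{[n]}=(u_1,\dots,u_n,x_{n+1},\dots,x_N)$ and the errors
$$e_n=d_n+\nabla_nf(u^{[n]})+\frac{u_n-x_n}{\lambda},\qquad d_n\in\partial g_n(u_n),$$
where $\partial$ is the limiting subdifferential. LBS accepts the whole proposal when $\|e_n\|\le c\|u_n-x_n\|$ for every $n$. We ask for less.

**Condition 1** (Pooled ROC). A proposal $u$ *passes* if $\|e\|\le c\|u-x\|$ for some choice of the $d_n$, where $e=(e_1,\dots,e_N)$.

Lower bounds for Condition 1 also apply to the original test. Moreover, pooling preserves what a convergence proof needs. If the $g_n$ are convex, summing the blockwise descent inequalities and using smoothness gives
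$$\Psi(u)\le\Psi(x)-\Big(\frac1\lambda-c-\frac L2\Big)\|u-x\|^2,\qquad \operatorname{dist}(0,\partial\Psi(u))\le\Big(c+\frac1\lambda+L\sqrt N\Big)\|u-x\|.$$
These are the sufficient decrease and relative error conditions of [3].

### 2.2 Depth of a Learnable Operator

An operator of *depth* $R\ge1$ and *width* $Q$ knows $x$, the $g_n$ and all parameters. It may use randomness and unlimited computation. In each of $R$ rounds it submits up to $Q$ points and receives $f$ and $\nabla f$ at them. It then outputs a proposal. This covers unrolled networks with $R$ stages of gradient evaluations and arbitrary trained modules between them. The proposal map of LBS has depth one.

The *required depth* of a class of instances is the least $R$ for which some operator passes with probability at least $1/2$ on every instance. The width may depend on $N,L,\lambda,c$, but not on the dimensions of the blocks.

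**Remark 1.** The unpooled test is hard for a superficial reason. Take $x=0$, $g_n=0$, unit vectors $b_n$, and
$$f(u)=-\langle b_1,u_1\rangle-\frac L2\sum_{n<N}\langle b_n,u_n\rangle\langle b_{n+1},u_{n+1}\rangle.$$
By induction, acceptance of every block forces $\langle b_n,u_n\rangle\ne0$ for all $n$. Against a deterministic operator, choose $b_n$ orthogonal to the $n$-th blocks of all points submitted in rounds $1,\dots,n$, counting the output as round $R+1$. Then $R\ge N$ is necessary. However, accepted blocks satisfy $\|u_{n+1}\|\le\lambda L\|u_n\|$, so the obstruction lies in exponentially small blocks. Pooling removes obstructions of this kind.

### 2.3 The Complete Algorithm

**Algorithm 1** (Windowed Jacobi proposal).

1. Set $w=\max\{1,\lfloor e^{\pi(c/L-26)}\rfloor\}$. Group the blocks into $m=\lceil N/w\rceil$ consecutive windows of size $w$, the last possibly shorter.
2. For a block $n$ in window $j$, define $\Phi_n(u)=\nabla_nf(u^{[(j-1)w]})$.
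3. Set $u^0=x$. For $r=1,\dots,R$, compute in parallel
$$u^r_n=\operatorname{prox}_{\lambda g_n}\big(x_n-\lambda\Phi_n(u^{r-1})\big).$$
4. Return $u^R$.

If a proximal map is multivalued, we fix a selection. The algorithm has depth $R$ and width $m$.

## 3 Complexity Analysis

**Assumption 1.** The loss $f$ is $L$-smooth. Each $g_n$ is proper and lower semicontinuous, and $\operatorname{prox}_{\lambda g_n}$ is everywhere nonempty. The parameters satisfy (2).

Proposition 1 bounds the depth of Algorithm 1. We then build a random instance and show that it is smooth (Proposition 2), that passing proposals correlate with a hidden direction (Proposition 3), and that shallow operators miss this direction (Proposition 4). Theorem 1 and its corollaries follow. The propositions are proved in the Appendix.

Throughout, $C$ denotes a positive absolute constant that may change between occurrences. Matrix norms are Frobenius norms unless stated otherwise.

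**Proposition 1** (Sufficient depth). *The output of Algorithm 1 passes when $R=m$. If the $g_n$ are convex, it also passes for an explicit choice of*
$$R\le C\Big(\lambda^2L^2(m-1)+\ln\ln\frac1{\lambda L}\Big).$$

**The hard instance.** Dividing $\Psi$ by $L$ replaces $(c,\lambda)$ by $(c/L,\lambda L)$, so we take $L=1$ and $x=0$. Fix $R\ge1$ and $0<\lambda_0\le1/(54c)$. For the lower bound, redefine
$$w=\lceil e^{\pi(c+8)}\rceil,\qquad m=\lfloor N/w\rfloor,\qquad \theta=\tfrac1\pi\ln w\in[c+8,c+9],$$
and suppose $m\ge1$.

Each block is a pair $u_n=(y_n,z_n)\in\mathbb R\times\mathbb R^D$, where $D>R$. With $\Lambda=10N/\lambda$, the first $mw$ blocks have the regularizer
$$g_n(y,z)=\Lambda|y-w^{-1/2}|+\frac12\Big(\frac1{\lambda_0}-\frac1\lambda\Big)\|z\|^2+\frac1{2\lambda}(\|z\|-\Lambda)_+^2.$$
The remaining blocks have $g_n=\frac12\|\cdot\|^2$. All these functions are coercive, and they are convex if $\lambda_0\le\lambda$.

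Collect the variables of window $j\le m$ in a vector $Y_j\in\mathbb R^w$ and a matrix $Z_j\in\mathbb R^{w\times D}$. Put
$$\xi=w^{-1/2}(1,\dots,1)^\top,\qquad P=I-\xi\xi^\top,\qquad \bar y_j=\xi^\top Y_j,\qquad \bar z_j=Z_j^\top\xi.$$

Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. On any Euclidean space, let $S(a)=(1-\psi(\|a\|^2/2))a$. This map is the identity on the unit ball and satisfies $\|S\|^2\le2$. Its first two derivatives are bounded independently of the dimension.

The loss has three ingredients. They involve absolute constants $\eta\in(0,1]$, $J\in\mathbb N$ and $K\ge3$.

*Hidden directions.* Let $b_1,\dots,b_{R+1}$ be a uniformly random orthonormal family in $\mathbb R^D$. Define
$$a_{jr}=\langle S(\bar z_j),b_r\rangle,\qquad s_{jr}=\sum_{i<j}a_{ir}^2,\qquad M_r(u)=\Big(\sum_{j\le m}a_{jr}^2\Big)^{1/2}.$$
With $\vartheta_{jr}=\frac\pi2\psi(s_{jr}/K)$ for $r\le R$ and $\vartheta_{j,R+1}=0$, define the unit vectors
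$$\beta_j=\sum_{r=1}^{R+1}\Big(\prod_{p<r}\sin\vartheta_{jp}\Big)\cos\vartheta_{jr}\;b_r.$$

*Clock.* Set $\bar y_i=1$ for $i\le0$ and $\bar y_i=0$ for $i>m$. With $h_J=\sum_{k\le J}1/k$, define $\ell^0,\ell\in\mathbb R^m$ by
$$\ell^0_j=\frac1{h_J}\sum_{k=1}^J\frac{\bar y_{j-k}-\bar y_{j+k}}k,\qquad \ell=\sqrt{2J+1}\;S\Big(\frac{\ell^0}{\sqrt{2J+1}}\Big).$$

*Coupling.* Let $H$ be the $w\times w$ matrix with zero diagonal and $H_{nk}=1/(\pi(n-k))$ for $n\ne k$. Its operator norm is at most $1$ by Hilbert's inequality. Let $\Gamma$ be a $1$-smooth function on $\mathbb R^w\times\mathbb R^w$ that equals the inner product of its arguments on the ball of radius $2$ and vanishes outside the ball of radius $8$. Appendix C shows that it exists. Define
$$G(Y,Z,\beta,\ell)=\psi(\ell)\,e^{-\eta(\|Z\|^2-\|Z\beta\|^2)}\,\Gamma(HY,Z\beta),\qquad f(u)=\sum_{j=1}^mG(PY_j,PZ_j,\beta_j,\ell_j).\tag{3}$$

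**Proposition 2** (Smoothness). *There are absolute constants $\eta,J,K$ for which $f$ in (3) is $1$-smooth and $|f|\le32m$, for every choice of the hidden directions.*

**Proposition 3** (Forced correlation). *For every choice of the hidden directions, each passing proposal $u$ satisfies*
$$\|u\|^2\ge m\qquad\text{and}\qquad \frac{\lambda_0^2}4\|u\|^2\le R(K+2)+M_{R+1}(u)^2.$$

**Remark 2.** The $\ell_1$ term forces all the $y_n$ to move equally. Through the truncated Hilbert matrix, this creates an error of size about $\theta>c$ along $\beta_j$, which a passing proposal must partly cancel. Once enough cancellation has accumulated along $b_r$, the vector $\beta_j$ turns to $b_{r+1}$. It never vanishes, so giving up on some windows does not make later windows easy. The clock switches off windows far from the current one, which keeps the turning compatible with smoothness.

**Proposition 4** (One direction per round). *The output $v$ of any operator of depth $R$ and width $Q$ satisfies $M_{R+1}(v)\le1$, except with probability at most $2m(RQ+1)e^{-(D-R)/(4m)}$.*

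Let $\mathcal R_{\rm all}$ be the required depth under Assumption 1. Let $\mathcal R_g$ be the required depth when the $g_n$ are convex, and $\mathcal R_{fg}$ when $f$ is convex as well.

**Theorem 1** (Depth versus tolerance). *There is an absolute constant $C$ such that the following hold for all $N$ and all parameters satisfying (2).*

*(i) With $A=\lambda^2L^2Ne^{-\pi c/L}$,*
$$\frac AC\le\mathcal R_g\le C\Big(A+\ln\ln\frac1{\lambda L}\Big).$$

*(ii) The same bounds hold for $\mathcal R_{fg}$ with $A=\lambda^2L^2Ne^{-2\pi c/L}$.*

*(iii) For general regularizers,*
$$\frac{L^2}{Cc^2}\,Ne^{-\pi c/L}\le\mathcal R_{\rm all}\le1+CNe^{-\pi c/L}.$$

*Proof.* Algorithm 1 has $m-1\le CNe^{-\pi c/L}$, so Proposition 1 gives the upper bounds in (i) and (iii).

For the lower bounds, take the hard instance with $D$ so large that the probability in Proposition 4 is below $1/2$. If an operator of depth $R$ passes with probability at least $1/2$, then some passing output has $M_{R+1}\le1$. Proposition 3 gives $\lambda_0^2m\le4R(K+3)$, which is also true when $m=0$. Since $N/w\le m+1$ and $\lambda_0\le1\le R$, it follows that
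$$R\ge\lambda_0^2Ne^{-\pi c}/C.$$
Choose $\lambda_0=\lambda/27$ for (i) and $\lambda_0=1/(54c)$ for (iii), and undo the scaling.

For (ii), $f$ is convex and $L$-smooth exactly when $f_0=f-\frac L4\|\cdot-x\|^2$ is $L/2$-smooth. The errors $e_n$ for $(f,\lambda)$ equal those for $(f_0,\lambda')$, where $1/\lambda'=1/\lambda+L/2$, and the two oracles are equivalent. Since $\frac89\lambda\le\lambda'\le\lambda$, part (i) with parameters $(L/2,\lambda',c)$ gives the claim. ∎

**Remark 3.** Apart from the dimension, the hard distribution depends only on the parameters and $R$. Training on it therefore does not help. By Proposition 4, the lower bound even tolerates a width exponential in $(D-R)/N$. Quadratic losses could not give this, since one round of sufficient width determines a quadratic completely.

**Corollary 1** (Largest penalty parameter). *Let $c=1/(2\lambda)$. As $N/R\to\infty$, the supremum of the $\lambda\le1/(4L)$ for which $\mathcal R_g\le R$ is*
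$$\frac{\pi/2+o(1)}{L\ln(N/R)}.$$
*The same holds for $\mathcal R_{\rm all}$.*

*Proof.* Put $q=\lambda L$. By Theorem 1(i), $\mathcal R_g\le R$ forces $\frac\pi{2q}+2\ln\frac1q\ge\ln(N/R)-C$. Conversely, if $\frac\pi{2q}\ge\ln(N/R)+C$, then Algorithm 1 has $m\le R$, so $\mathcal R_g\le\mathcal R_{\rm all}\le R$. ∎

**Corollary 2** (A sweep is inherently sequential). *Let $\lambda\le1/(4L)$, and let $u$ be the cyclic sweep*
$$u_n=\operatorname{prox}_{\lambda g_n}\big(x_n-\lambda\nabla_nf(u^{[n-1]})\big).$$
*There is an absolute $\varepsilon>0$ with the following property. An operator of dimension-independent width that returns $v$ with $\|v-u\|\le\varepsilon\lambda L\|u-x\|$, with probability at least $1/2$ whenever $f$ and the $g_n$ are convex, has depth at least $\varepsilon\lambda^2L^2N$.*

*Proof.* The sweep passes with $c=2L$. By the reduction in Theorem 1(ii), it suffices to bound the distance from $v$ to any passing $u$ on the hard instance, where $w$ is now an absolute constant and $\lambda_0$ is of order $\lambda L$.

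Suppose $R(K+3)\le\lambda_0^2m/16$. Proposition 3 gives $M_{R+1}(u)\ge\frac{\sqrt3}4\lambda_0\|u\|$. For large $D$, Proposition 4 gives $M_{R+1}(v)\le1\le\frac14\lambda_0\|u\|$ with probability above $1/2$. Since $M_{R+1}$ is $C$-Lipschitz, $\|v-u\|\ge\lambda_0\|u\|/C$ on this event. For small $\varepsilon$ this is a contradiction, so $R(K+3)>\lambda_0^2m/16$, and we conclude as in Theorem 1. ∎

## 4 Conclusions

For fixed $\lambda$, $L$ and $c$, the safeguard of LBS requires worst-case depth linear in the number of blocks. Each additional $L$ of tolerance divides the leading term by $e^\pi$. No learned operator improves on a windowed Jacobi iteration by more than a constant factor and the additive $\ln\ln$ term when the regularizers are convex.

These results concern one iteration with a fixed block order and the Euclidean kernel. The hard instances have high-dimensional blocks and the constants are large, so there is no conflict with the experiments in [1]. We leave open the exact additive term in Theorem 1(i) and the factor $(c/L)^2$ in Theorem 1(iii).

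## Appendix

### A. A Maximal Inequality

Write $\tau_k=\frac1\pi\ln k+25$.

**Lemma 1.** *Let $\delta_1,\dots,\delta_k\ge0$, and let the vectors $v_0,\dots,v_k$ satisfy $\|v_j-v_i\|^2\le\sum_{i<l\le j}\delta_l$ for $i<j$. For projections $P_n$ onto mutually orthogonal subspaces and arbitrary indices $i(n)\in\{0,\dots,k\}$,*
$$\Big(\sum_n\|P_n(v_{i(n)}-v_0)\|^2\Big)^{1/2}\le\tau_k\Big(\sum_l\delta_l\Big)^{1/2}.$$

*Proof.* We may assume $k\ge2$ and $\sum_l\delta_l=1$. Define
$$V_c(t)=\sum_l(v_l-v_{l-1})\cos lt,\qquad V_s(t)=\sum_l(v_l-v_{l-1})\sin lt,\qquad \varrho(t)=\frac{(\|V_c\|^2+\|V_s\|^2)^{1/2}}{\sin(t/2)}.$$
For every integer $j$, the Dirichlet kernel satisfies $\int_0^\pi\frac{\sin((j+1/2)t)}{\sin(t/2)}dt=\pi\operatorname{sgn}(j+\frac12)$. Hence
$$v_i-v_0=\frac{v_k-v_0}2+\frac1{2\pi}\int_0^\pi\frac{\sin((i+\frac12)t)\,V_c-\cos((i+\frac12)t)\,V_s}{\sin(t/2)}\,dt.$$
Put $i=i(n)$, apply $P_n$, and take the $\ell_2$ norm over $n$. The first term contributes at most $\frac12$, and the integrand has norm at most $\varrho(t)$.

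For $t\le4/k$, summation by parts gives $\|V_c\|\le1+kt\le5$ and $\|V_s\|\le kt$. The integrand then has norm at most $11\pi k$, so this range contributes at most $22$.

For the remaining range, extend $(v_i)$ by constants to all integers. Parseval's identity gives, for $j\ge1$,
$$\frac1\pi\int_0^\pi\varrho^2\sin^2(jt/2)\,dt=\sum_i\|v_{i+j}-v_i\|^2\le j.$$
Thus $W(t)=\sum_{j\le k}j^{-2}\sin^2(jt/2)$ satisfies $\int_0^\pi\varrho^2W\le\pi(1+\ln k)$.

The corresponding infinite series equals $\pi t/4-t^2/8$. On $[4/k,\pi]$ we therefore have $W\ge\pi t/4-t^2/8-1/k\ge t/8$, which gives
$$\frac1W\le\frac4{\pi t}+\frac4\pi+\frac{32}{\pi kt^2},\qquad\int_{4/k}^\pi\frac{dt}W\le\frac4\pi(\ln k+6).$$
By Cauchy–Schwarz, $\frac1{2\pi}\int_{4/k}^\pi\varrho\le\frac1\pi(\ln k+6)$. The three contributions sum to at most $\tau_k$. ∎

Gradients of an $L$-smooth function at consecutive hybrid points satisfy the hypothesis with $\delta_l=L^2\|u_l-x_l\|^2$.

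### B. Proof of Proposition 1

The optimality condition of the proximal step supplies subgradients for which $e_n=\nabla_nf((u^r)^{[n]})-\Phi_n(u^{r-1})$. Put $\rho^r=\Phi(u^r)-\Phi(u^{r-1})$. Then
$$\|e\|\le(c-L)\|u^r-x\|+\|\rho^r\|.\tag{4}$$
For $w>1$ this follows from Lemma 1 in each window, because $L\tau_w\le c-L$. For $w=1$ it follows from smoothness and $L\le c-L$.

By induction, window $j$ of $u^r$ is the same for all $r\ge j$. Hence $\rho^m=0$, and $u^m$ passes.

Now let the $g_n$ be convex, and put $q=\lambda L\le\frac14$, $a=q^2(m-1)$ and $\tau=\tau_m$. Proximal maps are nonexpansive, so with subscripts denoting windows,
$$\|\rho^{r+1}_j\|^2\le L^2\sum_{i<j}\|u^{r+1}_i-u^r_i\|^2\le q^2\sum_{i<j}\|\rho^r_i\|^2.$$
Iterating and counting increasing chains of windows gives
$$\|\rho^r\|^2\le q^{2(r-1)}\binom{m-1}{r-1}\|\rho^1\|^2\le\frac{a^{r-1}}{(r-1)!}\|\rho^1\|^2\le4^{1-r}e^{4a}\|\rho^1\|^2.$$
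For $R=\lceil2+3a+2\log_2\tau\rceil$, this yields $\|\rho^R\|\le\|\rho^1\|/(2\tau^2)$.

Lemma 1, with whole windows as blocks, gives $\|\Phi(u)-\Phi(x)\|\le L\tau\|u-x\|$ for all $u$. Consequently $\|\rho^1\|\le L\tau\|u^1-x\|$, and
$$\begin{aligned}\|u^1-x\|&\le\|u^1-u^{R+1}\|+\|u^{R+1}-u^R\|+\|u^R-x\|\\&\le(1+q\tau)\|u^R-x\|+\lambda\|\rho^R\|.\end{aligned}$$
Since $1+q\tau\le\tau$, we obtain $\|\rho^R\|\le\frac L2\|u^R-x\|+\frac12\|\rho^R\|$. By (4), $u^R$ passes.

Finally, $m=1+a/q^2$ implies $\tau\le C(1+a)\ln(1/q)$, which gives the stated bound on $R$. ∎

### C. Proof of Proposition 2

**Step 1: existence of $\Gamma$.** We use the extension theorem of Wells and Le Gruyer [15, 16]. Values $\phi(a)$ and gradients $\phi'(a)$ prescribed on a closed subset of a Euclidean space extend to a $1$-smooth function on the whole space, provided that all pairs $a,b$ in the subset satisfy
$$\Big|\phi(a)-\phi(b)+\tfrac12\langle\phi'(a)+\phi'(b),b-a\rangle\Big|\le\tfrac14\big(\|a-b\|^2-\|\phi'(a)-\phi'(b)\|^2\big).$$

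Let $T$ swap the two factors of $\mathbb R^w\times\mathbb R^w$. Prescribe the function $\frac12\langle Ta,a\rangle$ on $\|a\|\le2$ and the zero function on $\|b\|\ge8$. Pairs within one region satisfy the condition directly. For a mixed pair, the left side is $\frac12|\langle Ta,b\rangle|\le\|b\|$, and the right side is at least $\frac14\|b\|(\|b\|-4)\ge\|b\|$. So $\Gamma$ exists. Smoothness and its support give $|\Gamma|\le32$ and $\|\nabla\Gamma\|\le8$, whence $|f|\le32m$.

The gradient of $f$ is locally Lipschitz. It therefore suffices to prove $|\ddot f|\le\|\dot u\|^2$ almost everywhere along every line, where dots denote derivatives along the line.

**Step 2: one window.** Let $Y,Z$ move affinely, and let the scalar $\ell$ and the unit vector $\beta$ move smoothly. Put $\kappa^2=\dot\ell^2+|\ddot\ell|+\|\dot\beta\|^2+\|\ddot\beta\|$. We claim that, for a suitable absolute $\eta$,
$$|\ddot G|\le\|\dot Y\|^2+\|\dot Z\|^2+C\kappa^2\,\mathbf 1\{\ell>\tfrac12\}\quad\text{almost everywhere.}\tag{5}$$

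Write $X=(HY,Z\beta)$. If $\ell\le\frac12$ or $\|X\|>8$, then $\ddot G=0$, so assume neither holds. Until $\eta$ is chosen, constants do not depend on it. Define
$$\sigma=\nu^2=\|Z\|^2-\|Z\beta\|^2,\qquad p^2=\|\dot Y\|^2+\|\dot Z\beta\|^2,\qquad v^2=\|\dot Z\|^2-\|\dot Z\beta\|^2.$$
Since $\dot\beta\perp\beta$, we have $\|Z\dot\beta\|\le\nu\kappa$ and $\|\dot Z\dot\beta\|\le v\kappa$. Also $\|Z\|\le8+\nu$. Differentiating gives
$$\|\dot X\|\le p+\nu\kappa,\qquad\|\ddot X\|\le2v\kappa+(8+\nu)\kappa^2,$$
$$|\dot\sigma|\le2\nu v+16\nu\kappa,\qquad|\ddot\sigma|\le2v^2+4p\nu\kappa+2\nu^2\kappa^2+16\|\ddot X\|.$$

Now put
$$\alpha=\psi(\ell),\quad \omega=e^{-\eta\sigma},\quad \Omega=\alpha\omega,\quad \delta=1-\Omega,\quad \epsilon=\sqrt\eta\,v+\kappa/\sqrt\eta.$$
The slack $\delta$ controls both factors of $\Omega$:
$$\eta\omega\nu^2\le1-\omega\le\delta,\qquad\dot\alpha^2\le C(1-\alpha)\kappa^2\le C\delta\kappa^2.$$
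The second estimate uses the inequality $\phi'^2\le2\phi\sup|\phi''|$ for the nonnegative function $\phi=1-\psi$. The first gives $\sqrt\omega\,\nu\kappa\le\sqrt\delta\,\epsilon$. We also have $v\kappa\le\epsilon^2$ and $\sqrt\eta(v+\kappa)\le\epsilon$.

Substituting into $\dot\omega=-\eta\omega\dot\sigma$ and $\ddot\omega=\omega(\eta^2\dot\sigma^2-\eta\ddot\sigma)$ gives
$$|\dot\omega|\le C\sqrt\eta\,\omega\nu\epsilon,\qquad|\ddot\omega|\le C(\sqrt\delta\,p\epsilon+\epsilon^2).$$
Together with $|\ddot\alpha|\le C\kappa^2$, these estimates yield
$$\Omega\|\dot X\|^2\le(1-\delta)p^2+2\sqrt\delta\,p\epsilon+\epsilon^2,$$
$$\Omega\|\ddot X\|+|\dot\Omega|\,\|\dot X\|+|\ddot\Omega|\le C(\sqrt\delta\,p\epsilon+\epsilon^2).$$
Since $G=\Omega\,\Gamma(X)$,
$$\begin{aligned}|\ddot G|&\le\Omega\big(\|\dot X\|^2+8\|\ddot X\|\big)+16|\dot\Omega|\,\|\dot X\|+32|\ddot\Omega|\\&\le(1-\delta)p^2+C\sqrt\delta\,p\epsilon+C\epsilon^2\\&\le p^2+C_1\big(\eta v^2+\kappa^2/\eta\big),\end{aligned}$$
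where $C_1\ge1$ is absolute. Taking $\eta=1/C_1$ proves (5).

**Step 3: the clock.** Call $j$ *active* if $\ell_j>\frac12$. Since $\|\ell\|^2\le2(2J+1)$, at most $8(2J+1)$ indices are active.

The linear part of $\bar y\mapsto\ell^0$ is a restricted convolution. The classical bound $|\sum_{k\le J}\sin(kt)/k|\le2$ shows that its operator norm is at most $4/h_J$. Hence
$$\|\dot\ell\|\le\frac{C\|\dot{\bar y}\|}{h_J},\qquad\|\ddot\ell\|\le\frac{C\|\dot{\bar y}\|^2}{h_J^2\sqrt{2J+1}}.$$
By Cauchy–Schwarz, $\sum_{j\text{ active}}(\dot\ell_j^2+|\ddot\ell_j|)\le C\|\dot{\bar y}\|^2/h_J^2$.

**Step 4: the directions.** Fix $j$ and omit it from the notation. The derivatives of $\vartheta_r$ vanish unless $s_r\le K$, and in that case $\dot s_r^2\le4K\sum_i\dot a_{ir}^2$. Thus
$$\sum_r(\dot\vartheta_r^2+|\ddot\vartheta_r|)\le\frac CK\sum_{i,r}\big(\dot a_{ir}^2+|a_{ir}\ddot a_{ir}|\big)\le\frac CK\|\dot{\bar z}\|^2,$$
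by Bessel's inequality and the bounds on $S$.

The formula for $\beta$ is a spherical parametrization. Its partial derivatives are $\partial_r\beta=\Pi_r\hat b_r$, where $\Pi_r=\prod_{p<r}\sin\vartheta_p$, the $\hat b_r$ are orthonormal, and $\hat b_r$ depends only on the angles of index at least $r$. So $\|\dot\beta\|\le\|\dot\vartheta\|$.

Moreover, $\Pi_r$ is the norm of the projection of $\beta$ onto the span of $b_r,\dots,b_{R+1}$, so $|\dot\Pi_r|\le\|\dot\vartheta\|$. From $\|\partial_r^2\beta\|\le1$ and
$$\ddot\beta=\sum_r\ddot\vartheta_r\,\partial_r\beta+\sum_r\dot\vartheta_r^2\,\partial_r^2\beta+2\sum_r\dot\vartheta_r\dot\Pi_r\hat b_r,$$
we get $\|\ddot\beta\|\le\sum_r|\ddot\vartheta_r|+3\|\dot\vartheta\|^2$. Therefore $\|\dot\beta\|^2+\|\ddot\beta\|\le C\|\dot{\bar z}\|^2/K$.

**Step 5: summation.** Adding (5) over the windows gives
$$|\ddot f|\le\sum_j\big(\|P\dot Y_j\|^2+\|P\dot Z_j\|^2\big)+\frac C{h_J^2}\|\dot{\bar y}\|^2+\frac{CJ}K\|\dot{\bar z}\|^2.$$
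Choose $J$ and then $K$ so that the last two coefficients are at most $1$. The right side is then at most $\|\dot u\|^2$, because $P$ and $\xi\xi^\top$ are complementary orthogonal projections. ∎

### D. Proof of Proposition 3

Let $u$ pass. Since $c\ge2$, we have $\theta\le\tau_w\le c+34\le18c$. Hence $\lambda_0\theta\le\lambda_0\tau_w\le\frac13$.

**Step 1: the $y_n$ are pinned.** Let $u^*$ have blocks $(w^{-1/2},0)$ for $n\le mw$ and zero otherwise. Let $d^y$ collect the $y$-components of $d_1,\dots,d_{mw}$.

Each $d^y_n$ satisfies $d_n^y(y_n-w^{-1/2})\ge0$. For $n\le mw$, the $z$-component of $d_n+u_n/\lambda$ is $z_n$ times a scalar at least $1/\lambda_0$. Since $1/\lambda$ and $1/\lambda_0$ are at least $2c$,
$$B:=\max\{\|d^y\|,\,2c\|u-u^*\|\}\le\|d+(u-u^*)/\lambda\|.$$
By Proposition 2, $\|\nabla f\|^2\le2(f-\inf f)\le128m$ everywhere. Therefore
$$B\le\|e\|+\sqrt{128mN}+\frac{\sqrt m}\lambda\le\frac B2+c\sqrt m+12N+\frac{\sqrt m}\lambda.$$
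Using (2), this gives $B\le9N/\lambda<\Lambda$. So $|d^y_n|<\Lambda$ and $\|z_n\|<\Lambda$ for $n\le mw$. The first inequality forces $Y_j=\xi$ for every $j$, and hence $\|u\|^2\ge m$.

**Step 2: the errors of one window.** At a hybrid point whose last updated block is in window $j$, we have $\bar y=(1,\dots,1,t,0,\dots,0)$ with $t\in(0,1]$ in position $j$. Thus $\ell^0_j=1$, every $\ell^0_i$ lies in $[0,1]$, and $\ell^0_i=0$ for $|i-j|>J$. It follows that $\ell=\ell^0$ and $\psi(\ell_j)=1$.

The terms of (3) with index $i<j$ do not involve $Z_j$. Those with $i>j$ vanish for every value of $Z_j$, because $Y_i=0$ and $Z_i=0$ at this point. Also, $\beta=\beta_j$ depends only on earlier windows, so it has the same value as at $u$.

Let $E_j$ be the matrix of $z$-components of the errors in window $j$, and write $Z=Z_j$. We have shown that
$$E_j=Z/\lambda_0+F,$$
where row $n$ of $F$ is row $n$ of $\nabla_ZG^*$ at the $n$-th hybrid point of the window, and $G^*(Y,Z)=G(PY,PZ,\beta,1)$.

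Put $\chi_j=\langle S(\bar z_j),\beta_j\rangle$. We claim that
$$\|E_j\|+\frac2{\lambda_0}|\chi_j|\ge(c+1)\sqrt{1+\|Z\|^2}.\tag{6}$$

*Case $\|Z\|>1$.* By (5), $G^*$ is $1$-smooth, and its gradient vanishes at the origin. Lemma 1 gives
$$\|E_j\|\ge\Big(\frac1{\sqrt2\,\lambda_0}-\tau_w\Big)\sqrt{1+\|Z\|^2}\ge\tau_w\sqrt{1+\|Z\|^2},$$
which implies (6).

*Case $\|Z\|\le1$.* At each hybrid point $(Y',Z')$ of the window, the argument of $\Gamma$ has norm at most $\sqrt2$. Hence
$$\nabla_ZG^*(Y',Z')=\omega\,PHPY'\beta^\top-2\eta\,G^*(Y',Z')\,PZ'(I-\beta\beta^\top),$$
where $1-\|Z\|^2\le\omega\le1$ and $|G^*|\le1$.

At the $n$-th hybrid point, row $n$ of the second term has norm at most $2(\|z_n\|+\|Z\|/\sqrt w)$. These rows together have norm at most $4$. Row $n$ of the first term is $\omega_nt_n\beta^\top$, where $t=\operatorname{tril}(PHP)\xi$ and $\operatorname{tril}$ keeps the lower triangle, including the diagonal.

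The difference $PHP-H=-\xi\xi^\top H-PH\xi\xi^\top$ has Frobenius norm at most $2$. Entry $n$ of $\operatorname{tril}(H)\xi$ is $h_{n-1}/(\pi\sqrt w)$. Since $|h_{n-1}-\ln n|\le1$ and $\frac1w\sum_{n\le w}\ln^2(n/w)\le2$,
$$\|t-\theta\xi\|\le2+\frac{1+\sqrt2}\pi\le3.$$
It follows that
$$\|F-\theta\xi\beta^\top\|\le7+\theta\|Z\|^2.\tag{7}$$

In this case $\|\bar z_j\|\le1$, so $\chi_j=\langle Z,\xi\beta^\top\rangle$. Set $U^2=\theta^2+\|Z\|^2/\lambda_0^2$. Then
$$U\ge\theta\sqrt{1+9\|Z\|^2}\ge\theta(1+2\|Z\|^2).$$
Using $\sqrt{U^2-a}\ge U-a/U$ for $0\le a\le U^2$, we get
$$\|Z/\lambda_0+\theta\xi\beta^\top\|\ge\sqrt{U^2-2\theta|\chi_j|/\lambda_0}\ge U-2|\chi_j|/\lambda_0.$$
With (7), the left side of (6) is at least $\theta(1+\|Z\|^2)-7$. Since $\theta\ge c+8$, this proves (6).

**Step 3: counting correlations.** Blocks outside the windows satisfy $\|e_n\|=(1+1/\lambda)\|u_n\|\ge(c+1)\|u_n\|$. Combining this with (6) by the triangle inequality in $\ell_2$ gives
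$$\|e\|+\frac2{\lambda_0}\|\chi\|\ge(c+1)\|u\|.$$
Since $u$ passes, $\|\chi\|\ge\lambda_0\|u\|/2$.

For $r\le R$, the unit vector $\beta_j$ has a nonzero component along $b_r$ only if $s_{jr}<K$. By Cauchy–Schwarz,
$$\chi_j^2\le\sum_{r\le R}a_{jr}^2\,\mathbf 1\{s_{jr}<K\}+a_{j,R+1}^2.$$
For fixed $r$, the $s_{jr}$ are the partial sums of the terms $a_{jr}^2\le2$. Hence $\sum_ja_{jr}^2\mathbf 1\{s_{jr}<K\}\le K+2$, and $\|\chi\|^2\le R(K+2)+M_{R+1}(u)^2$. ∎

### E. Proof of Proposition 4

For $r\le R$, let $f_r$ be defined like $f$, but with $\vartheta_{jr}$ replaced by $0$ for all $j$. It depends only on $b_1,\dots,b_r$. If $M_r(v)\le1$, then every $s_{jr}$ is below $K/2$ near $v$, so $f=f_r$ near $v$.

Run the operator with round $r$ answered by $f_r$, and treat its output as the only point of round $R+1$. The regularizers do not depend on the hidden directions. So the points of round $r$ are determined by the random seed and $b_1,\dots,b_{r-1}$. Given these, $b_r$ is uniform on the unit sphere of a space of dimension $k\ge D-R$.

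For a fixed vector $a$ with $\|a\|\le1$, the spherical cap bound [17] states that $\Pr(|\langle a,b_r\rangle|\ge t)\le2e^{-kt^2/2}$. Since $\|S\|^2\le2$, each point of round $r$ and each $j$ satisfy
$$\Pr(a_{jr}^2>1/m)\le2e^{-(D-R)/(4m)}.$$
Take a union bound over the $m$ windows and the at most $RQ+1$ points. Outside an event of the stated probability, every point of round $r$ has $M_r\le1$, for all $r\le R+1$. By induction on the rounds, the modified run then coincides with the run on $f$, and its output satisfies $M_{R+1}\le1$. ∎
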